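\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Va}{V_{\rm all}}
\newcommand{\Vc}{V_{\rm cont}}
\newcommand{\Vl}{V_{\rm loc}}

\begin{document}

\title{Risk-Sensitive Mean-Field Control under Partially Shared Observations: Sparse Networks and Continuous Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
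We consider $N$ partially observed diffusions in mean-field interaction, with bounded Lipschitz coefficients, constant diffusion matrices and a compact control set. They share observations over a network and minimize a risk-averse exponential criterion of their total cost. We prove that the optimal cost converges to the value of a robust mean-field type control problem, in which the feedback on the law is arbitrary for complete networks but must be continuous for sparse expanders with vanishing spectral ratio. No sparse network does better in the limit, and a spectral condition characterizes those which reach this value for all data. For some data, the centralized optimum is out of reach at every edge density below one.
\end{abstract}

\section{Introduction}

Control problems of mean-field type describe a large cooperative population through one representative agent, who acts on its own information. For risk-neutral costs and independent noises, little is lost in this way: the empirical distribution becomes predictable, so that watching the other agents does not help (see \cite{lacker,jackson,sanjari}). A risk-averse planner, who exponentiates the total cost before taking the expectation, cannot argue like this. Such a criterion is governed by exponentially rare excursions of the empirical distribution, and the agents can react to an excursion only if they notice it.

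\medskip Exponential criteria were linked to games against Nature by Jacobson \cite{jacobson}, and were studied under partial observation in \cite{bvs,jbe}, among others. Building on \cite{dtt}, Djehiche and Tembine \cite{dt} derived a risk-sensitive maximum principle for partially observed diffusions of mean-field type. In their model the control is adapted to one sensor, the cost of one agent is exponentiated, and the mean field is computed under the physical measure. We start from dynamics of the same form and ask about the population behind them. What is the limit problem when the risk is borne collectively, and whose sensors does an agent need to read?

\medskip The closest works we know of are the following. Dupuis, Laschos and Ramanan \cite{dlr} obtain a many-agent limit for a centralized risk-sensitive exit problem with finitely many states. Selk and Y\"uksel \cite{selk} use exponentials of the total cost to bound the performance of decentralized controls. Delarue and Lavigne \cite{dl} study a robust mean-field control problem, fully observed and convex-concave, in which Nature distorts the mean field at an entropic price. Our limit problems are of this kind. These works do not determine how the limit depends on the sharing of observations. Expanders appear in the mean-field games of \cite{zc}, where the graph carries the interaction. Here it carries only information.

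\medskip Our aim is to identify the limit, without convexity or non-degeneracy assumptions. Call a sequence of networks sparse if each sensor is read by $o(N)$ agents. For bounded Lipschitz coefficients, constant diffusion matrices, a compact control set and any positive risk-sensitivity index, we prove the following.
\begin{itemize}
\item With complete sharing, the limit is a game against Nature in which the planner may use any feedback on the law of the past observations and actions.
\item On sparse networks, the planner can do no better in the limit than with \emph{continuous} feedbacks. This bound is attained for all data if and only if the networks are expanders, in the sense that the number $\lambda$ in (\ref{Dlambda}) tends to zero.
\item Continuity is a real restriction. In one example, approaching the centralized optimum requires almost every agent to read almost every sensor.
\end{itemize}
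For a negative index, in contrast, the limit does not depend on the network.

\medskip It is classical that continuous strategies can be weaker than discontinuous ones in differential games \cite{bs}, and that distributed agreement meets topological obstructions \cite{flp,hs}. These two facts inspired our result, which to our knowledge is new. Its main step is the extraction of a continuous feedback from an arbitrary policy on a sparse network (Lemma \ref{lower}). We also use the method of types \cite{dz} and control with a guide \cite{ks}.

\medskip Section \ref{sec:problem} contains the model and the results. The limit theorem is proved in Section \ref{sec:proof}, and Section \ref{sec:example} proves its sharpness through two examples. Unlike \cite{dt}, we do not let the diffusion coefficients vary. On the other hand, the dimensions are arbitrary and the other coefficients may depend on the whole law. We do not determine the exact limit for networks of intermediate density.

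\section{Statement of the problem}\label{sec:problem}

Fix a horizon $T>0$, an index $\theta\neq0$ and a point $x_0\in\R^d$. We write $\cP(E)$ for the probability measures on $E$ and $H(\cdot|\cdot)$ for relative entropy. The space $\cP_1$ of laws on $\R^d$ with a first moment carries the Wasserstein distance $W_1$. The following assumption is in force throughout.

\begin{condition}\label{cond}
The control set $U$ is a compact metric space. The functions $b(t,x,\mu,u)$, $\beta(t,x,\mu)$, $f(t,x,\mu,u)$ and $h(x,\mu)$ are bounded and Lipschitz in $(t,x,\mu,u)\in[0,T]\times\R^d\times\cP_1\times U$. The matrices $\sigma$ and $\alpha$ are constant, and may be degenerate.
\end{condition}

Under a reference measure $\PP$, let $B^i=(Y^i,W^i)$, $1\le i\le N$, be independent standard Brownian motions. We call $Y^i$ the sensor of agent $i$. The $N$-agent system is specified as follows.

\medskip $(i)$ A \emph{network} $\cG$ is a family of sets $\cN_i\subset\{1,\dots,N\}$ with $i\in\cN_i$. Agent $i$ reads the sensors $Y^j$, $j\in\cN_i$. A control $u=(u^i)$ is admissible if each $u^i$ is $U$-valued and progressively measurable for the filtration of these sensors. The network is \emph{complete} if every agent reads every sensor, and \emph{empty} if $\cN_i=\{i\}$ for all $i$.

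\medskip $(ii)$ With $c:=b-\alpha\beta$ and $\mu_t:=\frac1N\sum_i\delta_{x^i_t}$, the states and the densities are
\begin{align}
x^i_t&=x_0+\int_0^tc(s,x^i_s,\mu_s,u^i_s)\,ds+\sigma W^i_t+\alpha Y^i_t,\label{state}\\
\rho^i&=\exp\Big(\int_0^T\beta(t,x^i_t,\mu_t)\cdot dY^i_t-\frac12\int_0^T|\beta(t,x^i_t,\mu_t)|^2dt\Big).\label{rho}
\end{align}
Under the physical measure $d\PP^u=\prod_i\rho^i\,d\PP$, Girsanov's theorem gives
\[
dY^i_t=\beta\,dt+d\widetilde W^i_t,\qquad dx^i_t=b\,dt+\sigma\,dW^i_t+\alpha\,d\widetilde W^i_t,
\]
with independent Brownian motions $W^i,\widetilde W^i$.

\medskip $(iii)$ The cost of agent $i$ is
\begin{equation}\label{Psi}
\Psi^i=\int_0^Tf(t,x^i_t,\mu_t,u^i_t)\,dt+h(x^i_T,\mu_T).
\end{equation}
The criterion of the planner and its infimum over admissible controls are
\[
J_N(u):=\frac1{\theta N}\log E^u\exp\Big(\theta\sum_{i=1}^N\Psi^i\Big),\qquad V(\cG):=\inf_uJ_N(u).
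\]

We attach two numbers to a network:
\begin{equation}\label{Dlambda}
D(\cG):=\max_j\#\{i:\ j\in\cN_i\},\qquad
\lambda(\cG):=\min\big\{\Vert M-\Pi\Vert:\ M_{ij}=0\text{ if }j\notin\cN_i\big\}.
\end{equation}
Here $\Pi$ is the $N\times N$ matrix with entries $1/N$ and $\Vert\cdot\Vert$ is the Euclidean operator norm. The number $\lambda$ is a variant of the averaging factor of \cite{xb}. For a regular graph it is at most the second singular value of the normalized adjacency matrix. Thus expanders of slowly growing degree give sequences with $D=o(N)$ and $\lambda\to0$ (see \cite{hlw}).

\medskip We now describe the limit problem, which involves one copy $B=(Y,W)$ of the noise. A \emph{scheme} consists of
\begin{itemize}
\item a grid $t_k=kT/n$, $0\le k\le n$;
\item a finite set $A$ of actions, each prescribing a point of $U$ (two actions may prescribe the same point);
\item symbols $y_1,\dots,y_{n-1}$, where $y_k$ is a Borel function of $(Y_t)_{t\le t_k}$ with finitely many values.
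\end{itemize}
The action $a_k$ is applied on $[t_k,t_{k+1})$. The history at time $t_k$ is $z_k=(a_0,y_1,\dots,a_{k-1},y_k)$. Let $Z_k$ be the finite set of histories whose string of symbols has positive Wiener measure. The set $Z_0$ is a single point.

Let $Q$ be a law for $(a_0,\dots,a_{n-1},B)$. Denote by $R^Q$ the law under which $B$ is a Brownian motion and, given $B$, the actions are drawn successively from the kernels $Q(a_k|z_k)$. Here and below, conditional kernels are completed arbitrarily on null histories. We call $Q$ \emph{admissible} if $H(Q|R^Q)<\infty$. In that case $E_Q\sup_t|B_t|<\infty$, so by Picard iteration (\ref{state}) has a unique pathwise solution with
\[
\mu_t=\text{law of $x_t$ under $Q$}.
\]
Define $\rho$ and $\Psi$ by (\ref{rho}) and (\ref{Psi}) with this flow, and set $dP^Q:=\rho\,dR^Q$. Thus $P^Q$ is the physical law of an agent who follows the rule $Q(a_k|z_k)$ in a population distributed according to $Q$.

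A \emph{feedback} is a family $\gamma$ of maps $\gamma_k:\cP(Z_k)\to\cP(Z_k\times A)$, $0\le k<n$, such that $\gamma_k(\nu)$ has first marginal $\nu$. It is \emph{continuous} if these maps are. It is \emph{local} if, for $k\ge1$, $\gamma_k(\nu)=\nu\otimes\kappa_k$ with a deterministic kernel $\kappa_k$ that does not depend on $\nu$. Let $\cQ(\gamma)$ be the set of admissible $Q$ such that $\mathrm{Law}_Q(z_k,a_k)=\gamma_k(\mathrm{Law}_Q(z_k))$ for all $k$. For $\theta>0$ put
\begin{equation}\label{robust}
\cJ(\gamma):=\sup_{Q\in\cQ(\gamma)}\Big\{E_Q\Psi-\frac1\theta H(Q|P^Q)\Big\}.
\end{equation}
Minimizing $\cJ$ over all schemes, and over all, continuous or local feedbacks respectively, defines three values
\[
\Va\le\Vc\le\Vl .
\]

Our main result is the following.

\begin{theorem}[{\bf Risk-sensitive mean-field limit}]\label{main}
Let Assumption \ref{cond} hold, and let $\cG_N$ be networks of $N$ agents, where $N\to\infty$ along any sequence. For $\theta>0$:
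\begin{enumerate}
\item[(a)] If the networks are complete, then $V(\cG_N)\to\Va$. If they are empty, then $V(\cG_N)\to\Vl$.
\item[(b)] If $D(\cG_N)=o(N)$, then $\liminf V(\cG_N)\ge\Vc$.
\item[(c)] If $\lambda(\cG_N)\to0$, then $\limsup V(\cG_N)\le\Vc$.
\end{enumerate}
For $\theta<0$ and arbitrary networks, $V(\cG_N)$ converges to the infimum of $E_Q\Psi-\frac1\theta H(Q|P^Q)$ over all schemes and admissible $Q$.
\end{theorem}

\begin{theorem}[{\bf Sharpness}]\label{sharp}
Let $\theta>0$.
\begin{enumerate}
\item[(a)] Suppose $D(\cG_N)=o(N)$. Then $V(\cG_N)\to\Vc$ for all data satisfying Assumption \ref{cond} if and only if $\lambda(\cG_N)\to0$.
\item[(b)] There are data satisfying Assumption \ref{cond} and a constant $c_0>0$, both independent of $\theta$, with the following property. Complete networks have value $0$, whereas for $0<\delta<1/2$ and any networks with $\sum_i|\cN_i|\le(1-2\delta)N^2$,
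\[
\liminf V(\cG_N)\ge c_0\min(1,\theta)\,\delta^2 .
\]
For these data, $\Va<\Vc$ for every $\theta>0$.
\end{enumerate}
\end{theorem}

The gap disappears when the agents interact only through a convex cost.

\begin{corollary}\label{convex}
Let $\theta>0$. Suppose that $b$ and $\beta$ do not depend on $\mu$, that $f=f_0(t,x,u)+f_1(t,x,\mu)$, and that $\int f_1(t,\cdot,\mu)\,d\mu$ and $\int h(\cdot,\mu)\,d\mu$ are convex in $\mu$ under mixtures. Then $\Vc=\Va$.
\end{corollary}

\begin{remark}\rm
Theorem \ref{main} holds along arbitrary sequences. Hence, for given data, $\theta>0$ and $\varepsilon>0$, there is $\delta>0$ such that $|V(\cG)-\Vc|\le\varepsilon$ whenever $D(\cG)\le\delta N$ and $\lambda(\cG)\le\delta$. Expanders of a fixed large degree are therefore asymptotically within $\varepsilon$ of the best networks of degree $N/\log N$. A large degree alone is not enough: a network made of two halves that do not read each other has $\lambda\ge1/2$, as one sees by testing on the indicator of one half. In particular, by Theorem \ref{sharp}(a), $\Vc<\Vl$ for some data.
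\end{remark}

\section{Proof of the main result}\label{sec:proof}

We first reduce the problem to finite alphabets, uniformly in $N$ and in the network. We then pass from feedbacks to policies, and back. We often use the Gibbs variational formula: if $|X|$ has exponential moments of all orders under $R$, then
\begin{equation}\label{gibbs}
\log E_Re^X=\sup\big\{E_QX-H(Q|R):\ H(Q|R)<\infty\big\}.
\end{equation}

\subsection{An intermediate finite model}

Let $\ell$ be a large integer, $s_j=jT/\ell$ and $\Delta_jB=B_{s_j}-B_{s_{j-1}}$. Let $[\,\cdot\,]$ denote rounding to a nearest point of a finite $\ell^{-2}$-net of the ball of radius $\ell$, applied separately to the $Y$ and $W$ components. Put
\[
\tilde B_t:=\sum_{j:\,s_j\le t}[\Delta_jB],\qquad
e_\ell:=\frac1\ell+\sup_{|t-s|\le2T/\ell}|B_t-B_s|+\sum_{j=1}^{\ell}\big|\Delta_jB-[\Delta_jB]\big| .
\]
Then $\sup_t|B_t-\tilde B_t|\le e_\ell$. Under Wiener measure,
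\begin{equation}\label{expe}
\lim_{\ell\to\infty}E\exp(\tau e_\ell)=1\qquad\text{for every }\tau>0 .
\end{equation}
For the oscillation term this follows from dominated convergence. For the sum it follows from $|v-[v]|\le\ell^{-2}+(|v|-\ell)^+$, independence and Gaussian tails. The Cauchy--Schwarz inequality combines the two.

We also discretize controls. Let $A_\ell$ be a finite $1/\ell$-net of $U$, and cut each interval $[s_j,s_{j+1})$ into $\ell|A_\ell|$ equal pieces. The \emph{delayed version} of a control $u$ is $A_\ell$-valued and constant on each piece. On $[0,s_1)$ it is a fixed point of $A_\ell$. On $[s_j,s_{j+1})$, $j\ge1$, it spends at each point of $A_\ell$ the same time, up to one piece, as the nearest-point projection of $u$ did during $[s_{j-1},s_j)$. We fix a measurable rule for this choice. Delaying preserves admissibility on every network.

We treat two settings together.
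\begin{itemize}
\item In the \emph{$N$-agent setting}, $u$ is an admissible control and $\tilde u$ is either $u$ or its delayed version. The bracket $\av{\cdot}$ is the average over the agents, and $Q$ is any law with $\sH:=H(Q|\PP)/N<\infty$.
\item In the \emph{mean-field setting}, $Q$ is admissible for some scheme and $\tilde u=u$ is the control prescribed by the actions. We put $\av{\cdot}:=E_Q$ and $\sH:=H(Q|R^Q)$.
\end{itemize}
Let $S:=\theta\Psi+\log\rho$. Let $(\tilde x,\tilde\mu)$ solve the state equation with $(\tilde u,\tilde B)$ in place of $(u,B)$. Define $\tilde S$ like $S$, with $(\tilde x,\tilde\mu,\tilde u)$ in place of $(x,\mu,u)$ and with the stochastic integral replaced by
\[
\sum_j\beta(s_{j-1},\tilde x_{s_{j-1}},\tilde\mu_{s_{j-1}})\cdot[\Delta_jY].
\]

\begin{lemma}\label{approx}
There are numbers $\varepsilon_\ell\to0$, depending only on the data and $\theta$, such that the following holds for large $\ell$ in both settings. Over any family of laws $Q$ containing one with $\sH=0$, the suprema of $E_Q\av{S}-\sH$ and of $E_Q\av{\tilde S}-\sH$ differ by at most $\varepsilon_\ell$.
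\end{lemma}

\begin{proof}
Here $C$ depends only on the data and $\theta$. For $\tau>0$ and bounded progressive integrands $\zeta$, formula (\ref{gibbs}) gives
\begin{align}
E_Q\av{e_\ell}&\le\frac{\sH+\log E\exp(\tau e_\ell)}{\tau},\label{ent1}\\
\Big|E_Q\Big\langle\int_0^T\zeta\cdot dY\Big\rangle\Big|&\le\frac{\sH}\tau+\frac\tau2E_Q\Big\langle\int_0^T|\zeta|^2dt\Big\rangle .\label{ent2}
\end{align}
The sum in $\tilde S$ differs by at most $Ce_\ell$ from the stochastic integral of a bounded step process. Taking $\tau$ large and fixed, we find $C_0$ such that, for large $\ell$, both $|E_Q\av S|$ and $|E_Q\av{\tilde S}|$ are at most $C_0+\sH/2$. Both suprema are thus at least $-C_0$, and may be restricted to $\sH\le4C_0$.

Put $\bar e:=e_\ell+\av{e_\ell}$. For $\phi=c$ and $\phi=f$,
\[
\sup_t\Big|\int_0^t\big(\phi(s,x_s,\mu_s,u_s)-\phi(s,x_s,\mu_s,\tilde u_s)\big)ds\Big|\le C\bar e .
\]
To see this for the delayed version, pair the integral with $u$ over $[s_{j-1},s_j]$ and the integral with $\tilde u$ over $[s_j,s_{j+1}]$. The triple $(s,x_s,\mu_s)$ varies by at most $C\bar e$ on these two intervals. So each pair contributes at most $C\bar e/\ell$, and the unpaired ends contribute at most $C/\ell$.

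Since $W_1(\mu_t,\tilde\mu_t)\le\av{|x_t-\tilde x_t|}$, Gronwall's lemma, applied first to the average and then to each path, gives $\sup_t|x_t-\tilde x_t|\le C\bar e$. Therefore $|S-\tilde S-\int\zeta\cdot dY|\le C\bar e$, where
\[
\zeta_t=\beta(t,x_t,\mu_t)-\beta(s_{j-1},\tilde x_{s_{j-1}},\tilde\mu_{s_{j-1}}),\qquad s_{j-1}\le t<s_j .
\]
This process is bounded and adapted, and $|\zeta|^2\le C\bar e$. By (\ref{ent2}),
\[
|E_Q\av{S-\tilde S}|\le\sH/\tau+C(1+\tau)E_Q\av{e_\ell}.
\]
By (\ref{expe}) and (\ref{ent1}), $E_Q\av{e_\ell}\to0$ uniformly on $\{\sH\le4C_0\}$. Let $\ell\to\infty$ and then $\tau\to\infty$.
\end{proof}

Now fix a scheme and $\ell$. Append a last symbol $y_n$, a function of $B$ with finitely many values, such that $(y_1,\dots,y_n)$ determines $\tilde B$. It is revealed after the last action, so it may contain the hidden noise. Let $p$ be the Wiener law of $(y_1,\dots,y_n)$, and define $z_n$ and $Z_n$ as before. If $\tilde u$ is prescribed by actions of the scheme, then in both settings
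\[
\av{\tilde S}=G(\nu),
\]
where $\nu\in\cP(Z_n)$ is the empirical measure, or the $Q$-law, of $z_n$. Indeed, $\tilde x$ solves a finite system of integral equations indexed by $Z_n$, with weights $\nu$. The function $G$ does not depend on $N$, and is continuous by Gronwall's lemma.

For a measure $\nu$ on histories, let $\nu_k$ and $\nu_k^+$ be its marginals on $Z_k$ and $Z_k\times A$. We write $|\cdot|$ for the $\ell^1$ norm of such measures. Define
\[
I(\nu):=\sum_{z_n\in Z_n}\nu(z_n)\log\frac{\prod_{k=1}^n\nu(y_k|z_{k-1},a_{k-1})}{p(y_1,\dots,y_n)} .
\]
This is a linear function minus a sum of conditional Shannon entropies, so it is continuous. For a feedback $\gamma$, let
\[
\cO(\gamma):=\{\nu\in\cP(Z_n):\ \nu_k^+=\gamma_k(\nu_k)\text{ for }0\le k<n\},\qquad g(\gamma):=\sup_{\cO(\gamma)}(G-I).
\]

If $z_n$ has law $\nu$ under $Q$, then $I(\nu)$ is the entropy of $\nu$ relative to the $R^Q$-law of $z_n$. Hence $H(Q|R^Q)\ge I(\nu)$. For each $\nu$, equality holds when $B$, given $z_n$, follows Wiener measure conditioned on the symbols. Moreover,
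\[
\theta E_Q\Psi-H(Q|P^Q)=E_QS-H(Q|R^Q).
\]
Finally, $\cQ(\gamma)$ contains a law with $Q=R^Q$, obtained by applying $\gamma$ step by step to Brownian noise. Lemma \ref{approx} thus yields, for $\theta>0$,
\begin{equation}\label{mfclose}
|\theta\cJ(\gamma)-g(\gamma)|\le\varepsilon_\ell .
\end{equation}
In the $N$-agent setting, let $L$ be the empirical measure of the $z^i_n$. By (\ref{gibbs}) and Lemma \ref{approx},
\begin{equation}\label{Nclose}
\Big|\theta J_N(u)-\frac1N\log Ee^{NG(L)}\Big|\le\varepsilon_\ell .
\end{equation}

A \emph{policy} on $\cG$ chooses each $a^i_k$ as a function of $(y^j_1,\dots,y^j_k)_{j\in\cN_i}$. It defines an admissible control. Its \emph{cost} is $v:=\frac1N\log Ee^{NG(L)}$. Under a policy, $L$ is a function of the configuration $\by=(y^i_k)_{i,k}$, and by the definition of $I$,
\begin{equation}\label{types}
\PP(\by)\,e^{NI(L(\by))}=\prod_{i,k}L(y^i_k|z^i_{k-1},a^i_{k-1})=\max_{q_1,\dots,q_n}\prod_{i,k}q_k(y^i_k|z^i_{k-1},a^i_{k-1}).
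\end{equation}
The maximum is over kernels, and the last equality says that empirical frequencies maximize the likelihood. For fixed kernels the product sums to one over $\by$, because the policy is non-anticipative. Hence $\PP(L=\nu)\le e^{-NI(\nu)}$. Since $L$ takes polynomially many values,
\begin{equation}\label{typebound}
v\le\max_{\by}\,(G-I)(L(\by))+\frac{C\log N}N .
\end{equation}
In (\ref{typebound}) and in the rest of this section, $C$ depends only on the finite model.

\subsection{From feedbacks to policies}

\begin{lemma}\label{upper}
Let $\gamma$ be a feedback. There are policies on $\cG_N$ whose costs satisfy $\limsup v\le g(\gamma)$ in each of the following cases:
(a) the networks are complete;
(b) $\gamma$ is local;
(c) $\gamma$ is continuous and $\lambda(\cG_N)\to0$.
\end{lemma}

\begin{proof}
By (\ref{typebound}) and the uniform continuity of $G-I$, it suffices to keep $L$ arbitrarily close to $\cO(\gamma)$, for large $N$ and \emph{every} configuration. If $\gamma$ is continuous, then by compactness it is enough to make all $|L_k^+-\gamma_k(L_k)|$ small.

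\medskip (a) The agents maintain a guide $\nu_k\in\cP(Z_k)$. Write $\gamma_k(\nu_k)=\nu_k\otimes\kappa$, and assign the actions so that $|L_k^+-L_k\otimes\kappa|\le C/N$. When the next symbols arrive, write $L_{k+1}=L_k^+\otimes q$, with $q$ supported on the possible symbols, and put $\nu_{k+1}:=\gamma_k(\nu_k)\otimes q$. Then $\nu_n\in\cO(\gamma)$, and $|\nu_k-L_k|$ grows by at most $C/N$ at each step.

\medskip (b) Assign initial actions whose empirical law is within $C/N$ of $\gamma_0$. Afterwards, each agent applies the deterministic kernels $\kappa_k$.

\medskip (c) The agents must split in prescribed proportions whatever the configuration, so we let them do so by rank. Fix an integer $K$, let $N\ge K$, and give agent $i$ the tag $m^i=i\bmod K$. Each tag has frequency at most $2/K$. Order the set $A$.

Let $\pi$ be any law of a pair $(m,y)$, where $m$ is a tag and $y=(y_1,\dots,y_k)$. We define actions $a_k(m,y;\pi)$ by induction on $k$. The earlier rules, applied to the marginals of $\pi$, give a history $z=z_k(m,y;\pi)$. Let $\nu^\pi$ be the image of $\pi$ under $z_k(\cdot\,;\pi)$. The \emph{rank} of $(m,y)$ is
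\[
\pi\{(m',y):\ m'<m,\ z_k(m',y;\pi)=z\}.
\]
Let $a_k(m,y;\pi)$ be the first $a$ for which the \emph{threshold} $\sum_{a'\le a}\gamma_k(\nu^\pi)(z,a')$ exceeds the rank, or the last action if there is none.

Let $\pi_k$ be the empirical law of $(m^i,y^i_1,\dots,y^i_k)$, and call $a_k(m^i,y^i;\pi_k)$ the ideal action of agent $i$. The atoms of $\pi_k$ have mass at most $2/K$. Hence the empirical measure $L^*$ produced by the ideal actions satisfies
\begin{equation}\label{ideal}
|L^{*+}_k-\gamma_k(L_k^*)|\le C/K .
\end{equation}

The rule is stable under errors in $\pi_k$. Fix $\delta>0$. Call an agent $k$-unstable if, for some $l\le k$, its action at step $l$ can be changed by replacing $\pi_l$ with a law within distance $\delta$ of it. Let $d_k$ be the fraction of such agents, with $d_{-1}=0$. If $|\pi-\pi_k|\le\delta$, the maps $z_k(\cdot\,;\pi)$ and $z_k(\cdot\,;\pi_k)$ agree outside a set of $\pi_k$-mass at most $d_{k-1}$. So $|\nu^\pi-\nu^{\pi_k}|\le\delta+2d_{k-1}$, and the rank of an agent who is not $(k-1)$-unstable moves by at most $\delta+d_{k-1}$. Such an agent can change its action only if its true rank is within
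\[
\tau:=\delta+d_{k-1}+\omega_\gamma(\delta+2d_{k-1})
\]
of a true threshold, where $\omega_\gamma$ is a modulus of continuity of $\gamma$. For each history and each threshold, these agents have mass at most $2\tau+2/K$. Thus $d_k\le d_{k-1}+C(\tau+1/K)$. It follows that $d_{n-1}\to0$ as $\delta\to0$ and $K\to\infty$, uniformly in $N\ge K$ and in the configuration.

Let $M$ attain the minimum in (\ref{Dlambda}). Agent $i$ can compute $\sum_jM_{ij}\delta_{(m^j,y^j_1,\dots,y^j_k)}$. It uses the Euclidean projection $\hat\pi^i_k$ of this vector onto the simplex in place of $\pi_k$. Apply $M-\Pi$ to the indicator vector of each value of $(m,y)$, and sum the squared norms. Since the projection is a contraction,
\[
\frac1N\sum_i\Vert\hat\pi^i_k-\pi_k\Vert_2^2\le\lambda(\cG_N)^2 .
\]
For fixed $K$ and $\delta$, only $o(N)$ agents therefore have $|\hat\pi^i_k-\pi_k|>\delta$ for some $k$. Every other agent who is not $(n-1)$-unstable takes the ideal actions throughout. Hence $|L-L^*|\le2d_{n-1}+o(1)$ for every configuration, and we conclude by (\ref{ideal}).
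\end{proof}

\subsection{From policies to continuous feedbacks}

\begin{lemma}\label{lower}
Suppose that $y_1,\dots,y_n$ are independent under $p$, and let $\varepsilon>0$. For large $N$, and every policy on $\cG_N$ with cost $v$, there is a feedback $\gamma$ with $g(\gamma)\le v+\varepsilon$. If $D(\cG_N)=o(N)$, it can be chosen continuous. If the networks are empty, it can be chosen local, after replacing $A$ by a larger finite set which does not depend on $N$.
\end{lemma}

\begin{proof}
Assume first that $D:=D(\cG_N)=o(N)$. To each target law $\nu$ we attach a configuration $\by(\nu)$ that imitates it, in such a way that a small change of $\nu$ affects only a bounded number of sensors. The response of the policy to $\by(\nu)$ then moves by steps of order $D/N$, and can be interpolated.

Fix $\eta\in(0,1)$. The constants $C$ do not depend on $\eta$, but the $o(\cdot)$ terms may. All estimates are uniform in the policy and in $\nu$. By independence, $Z_k=Z_{k-1}\times A\times\mathcal Y_k$, where $\mathcal Y_k$ is the support of $y_k$. For $\nu\in\cP(Z_k)$, $k\ge1$, set
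\[
q_\nu(y|z,a):=\frac{\nu(z,a,y)+\eta}{\nu^+_{k-1}(z,a)+\eta|\mathcal Y_k|}.
\]
For fixed $\eta$, this kernel is bounded away from zero and Lipschitz in $\nu$. Moreover,
\begin{equation}\label{reg}
|\nu-\nu^+_{k-1}\otimes q_\nu|\le C\eta .
\end{equation}

\medskip\noindent{\it Step 1. Staggered rounding.}
Let $\delta_k:=N^{-2k}$. For agent $i$, cut $\R^{Z_k}$ into half-open cubes by the hyperplanes on which a coordinate lies in $\delta_k(\mathbb Z+i/N)$. Choose a point of $\cP(Z_k)$ in each cube that meets $\cP(Z_k)$, and let $r^i(\nu)$ be the point chosen in the cube of $\nu$. The hyperplanes of all the agents form a grid of mesh $\delta_k/N$, and each hyperplane belongs to exactly one agent. Since taking marginals does not increase distances, we have two properties.
\begin{enumerate}
\item[(P1)] As $\nu$ ranges over $\cP(Z_k)$, the \emph{pattern} $(r^i(\nu_l))_{i\le N,\,1\le l\le k}$ takes at most $N^C$ values.
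\item[(P2)] On a subset of $\cP(Z_k)$ of diameter at most $\delta_k/N$, the maps $\nu\mapsto r^i(\nu_l)$, $1\le l\le k$, are constant for all but $C$ agents $i$.
\end{enumerate}

\noindent{\it Step 2. A random family of configurations.}
Let $\omega^i_k$ be independent uniform variables on $[0,1]$. By induction on $k$, we attach to each $\nu\in\cP(Z_k)$ a configuration $\by(\nu)$ of the first $k$ symbols, which extends $\by(\nu_{k-1})$. Running the policy on $\by(\nu)$ gives the empirical measure $L_k(\nu)$ of the histories. For $k<n$ it also gives the pairs $w^i(\nu):=(z^i_k,a^i_k)$ and their empirical measure $L^+_k(\nu)$. Having ordered $\mathcal Y_k$, we define the new symbols by
\begin{equation}\label{sample}
y^i_k(\nu):=\text{the $\omega^i_k$-quantile of }\ q_{\nu'}\big(\cdot\,\big|\,w^i(\nu'_{k-1})\big),\qquad\text{where }\nu'=r^i(\nu).
\end{equation}
Thus $y^i_k(\nu)$ depends on $\nu$ only through $r^i(\nu)$, and $\by(\nu)$ only through the pattern. Each sensor is read by at most $D$ agents, so (P2) implies:
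\begin{enumerate}
\item[(P3)] On a subset of $\cP(Z_k)$ of diameter at most $\delta_k/N$, the map $w^i$ is constant for all $i$ outside a non-random set of at most $CD$ agents.
\end{enumerate}
For $\nu\in\cP(Z_k)$, the points $\nu_{k-1}$ and $(r^i(\nu))_{k-1}$, $i\le N$, form a set of diameter at most $C\delta_k$. For large $N$ this is at most $\delta_{k-1}/N$. Applying (P3) at level $k-1$, we obtain:
\begin{enumerate}
\item[(P4)] Given the $\omega^j_l$ with $l<k$, the symbols $y^i_k(\nu)$, $i\le N$, are independent. For all but $CD$ agents, the conditional law of $y^i_k(\nu)$ is $q_\nu(\cdot|w^i(\nu_{k-1}))$ up to a factor $1+o(1)$.
\end{enumerate}

\noindent{\it Step 3. A good realization.}
We claim that, with probability tending to one,
\begin{align}
|L_k(\nu)-L^+_{k-1}(\nu_{k-1})\otimes q_\nu|&\le\eta&&\text{for all $1\le k\le n$ and }\nu\in\cP(Z_k),\label{good1}\\
(G-I)(L_n(\nu))&\le v+\eta&&\text{for all }\nu\in\cP(Z_n).\label{good2}
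\end{align}
By (P4), the conditional mean of $L_k(\nu)$ is within $o(1)$ of $L^+_{k-1}(\nu_{k-1})\otimes q_\nu$. By Hoeffding's inequality, $L_k(\nu)$ deviates from this mean by more than $\eta/2$ with exponentially small probability. This event depends on $\nu$ only through the pattern, so (P1) and a union bound give (\ref{good1}).

Next, fix $\nu\in\cP(Z_n)$ and a configuration $\by$. We apply (P4) successively for $k=n,\dots,1$. Since $q_\nu$ is bounded below, each exceptional agent costs a bounded factor, and there are $o(N)$ of them. Together with (\ref{types}), this gives
\[
\mathrm{Prob}\big(\by(\nu)=\by\big)\le e^{o(N)}\prod_{i,k}q_{\nu_k}(y^i_k|z^i_{k-1},a^i_{k-1})\le e^{o(N)}\,\PP(\by)\,e^{NI(L(\by))}.
\]
Sum over the configurations with $I(L(\by))<G(L(\by))-v-\eta$. The probability that (\ref{good2}) fails at $\nu$ is then at most
\[
e^{o(N)}e^{-N(v+\eta)}Ee^{NG(L)}=e^{-N\eta+o(N)}.
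\]
A second union bound over patterns proves the claim. We fix a realization satisfying (\ref{good1}) and (\ref{good2}).

\medskip\noindent{\it Step 4. Interpolation.}
For $k<n$ and $\nu\in\cP(Z_k)$, choose a kernel $\kappa_\nu$ with $L_k^+(\nu)=L_k(\nu)\otimes\kappa_\nu$. Take a finite continuous partition of unity $(\varphi_j)$ on $\cP(Z_k)$ whose supports have diameter at most $\delta_k/N$, and a point $\nu^j$ in each support. Then
\[
\gamma_k(\nu):=\nu\otimes\sum_j\varphi_j(\nu)\,\kappa_{\nu^j}
\]
defines a continuous feedback. If $\varphi_j(\nu)>0$, then $|L_k^+(\nu^j)-L_k^+(\nu)|\le CD/N$ by (P3), and the same bound holds for $L_k$. Hence
\begin{equation}\label{interp}
|\gamma_k(\nu)-L_k^+(\nu)|\le|\nu-L_k(\nu)|+CD/N .
\end{equation}
Let $\nu\in\cO(\gamma)$, so that $\nu_k^+=\gamma_k(\nu_k)$. By (\ref{reg}), (\ref{interp}) and (\ref{good1}),
\[
|\nu_{k+1}-L_{k+1}(\nu_{k+1})|\le|\nu_k-L_k(\nu_k)|+C\eta+CD/N .
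\]
The distance is zero at $k=0$, so $|\nu-L_n(\nu)|\le C\eta$ for large $N$. By (\ref{good2}) and the uniform continuity of $G-I$, we get $g(\gamma)\le v+\varepsilon$, provided $\eta$ was chosen small enough.

\medskip\noindent{\it Step 5. The other cases.}
For arbitrary networks, replace $w^i(\nu'_{k-1})$ by $w^i(\nu_{k-1})$ in (\ref{sample}). Then $\by(\nu)$ still depends only on the pattern, and (P4) holds with no exceptional agents. Step 3 is unchanged. In Step 4 we take $\gamma_k(\nu):=\nu\otimes\kappa_\nu$, for which (\ref{interp}) holds without its last term.

On the empty network, a policy gives each agent one of finitely many one-agent rules. Enlarge the actions so that they also record this rule, which does not change the cost. In the construction just given we may then take for $\kappa_\nu$, $k\ge1$, the deterministic kernel that applies the rule recorded in $a_0$. The resulting feedback is local.
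\end{proof}

\subsection{Passage to the limit}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\theta>0$. For the upper bounds, fix a scheme and a feedback $\gamma$ in the relevant class, and take $y_n=\tilde B$. Lemma \ref{upper}, (\ref{Nclose}) with $\tilde u=u$, and (\ref{mfclose}) give
\[
\limsup\theta V(\cG_N)\le g(\gamma)+\varepsilon_\ell\le\theta\cJ(\gamma)+2\varepsilon_\ell .
\]
Let $\ell\to\infty$, and minimize over schemes and feedbacks.

For the lower bounds, use the scheme with $A=A_\ell$ and $n=\ell^2|A_\ell|$. For $k<n$, let $y_k=[\Delta_jY]$ if $t_k=s_j$, and let $y_k$ be constant otherwise. Let $y_n$ consist of $[\Delta_\ell Y]$ and all the $[\Delta_jW]$. These symbols are independent.

Let $u$ be admissible on $\cG_N$, and let $\tilde u$ be its delayed version. The increment path of a sensor over $[s_{j-1},s_j]$ can be generated from $[\Delta_jY]$ and an independent uniform variable. Once all these uniform variables are fixed, $\tilde u$ is a policy on $\cG_N$. So $Ee^{NG(L)}$ in (\ref{Nclose}) is an average over policies, and some policy has cost $v\le\theta J_N(u)+\varepsilon_\ell$. For large $N$, independently of $u$, Lemma \ref{lower} and (\ref{mfclose}) give a feedback in the relevant class with
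\[
\theta\cJ(\gamma)\le\theta J_N(u)+2\varepsilon_\ell+\varepsilon .
\]
As $\ell$ and $\varepsilon$ are arbitrary, (a), (b) and (c) follow.

Now let $\theta<0$, so that $\theta V(\cG_N)=\sup_u\theta J_N(u)$. Let $\Gamma$ be the supremum of $\theta E_Q\Psi-H(Q|P^Q)$ over all schemes and admissible $Q$. For a fixed scheme, the supremum over $Q$ is within $\varepsilon_\ell$ of $\max(G-I)$, by Lemma \ref{approx}. The reduction to policies above and (\ref{typebound}) give $\limsup\theta V(\cG_N)\le\Gamma$.

Conversely, fix a scheme and a maximizer $\nu$ of $G-I$. Let the agents draw their actions independently from the kernels $\nu(a_k|z_k)$. Their histories are then independent, and $\nu$ has entropy $I(\nu)$ relative to their common law. Formula (\ref{gibbs}) with the test law $\nu^{\otimes N}$ and the law of large numbers give
\[
\frac1N\log Ee^{NG(L)}\ge(G-I)(\nu)-o(1).
\]
Some realization of the private randomization gives at least this value, and it is a policy on any network. By (\ref{Nclose}), letting $\ell\to\infty$ and varying the scheme, $\liminf\theta V(\cG_N)\ge\Gamma$.
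\end{proof}

\begin{proof}[Proof of Corollary \ref{convex}]
Split $N=k^2$ agents into $k$ groups of size $k$, with complete sharing inside each group. Let each group use a nearly optimal control of the $k$-agent problem. By convexity, the total cost is at most the sum of the costs the groups would incur in isolation. The groups are independent under $\PP^u$. So the value of this network is at most that of the complete network of size $k$, which tends to $\Va$. Since $D=k=o(N)$, Theorem \ref{main}(b) gives $\Vc\le\Va$.
\end{proof}

\section{Illustrative Examples: Tracking and agreement}\label{sec:example}

We prove Theorem \ref{sharp} with two terminal costs for the same dynamics. Let $T=2$, $U=[-1,1]$, $x_0=0$, and let $\beta$, $\sigma$ and $f$ vanish. Let $\chi$ be the projection of $\R$ onto $[-1,1]$. Let $\psi\ge0$ be Lipschitz, supported in $[1/2,1]$, with integral one. The state $x=(x',\xi,a)\in\R^3$ solves
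\[
dx'_t=dY_t,\qquad d\xi_t=\psi(t)\chi(x'_t)\,dt,\qquad da_t=\psi(t-1)u_t\,dt .
\]
Write $\xi^i,a^i\in[-1,1]$ for the terminal values, and $\bar\xi,\bar a$ for their averages. Our terminal costs are Lipschitz functions of $(a^i,\bar\xi,\bar a)$. After composing the coordinates with $\chi$, they satisfy Assumption \ref{cond}.

The signals $\xi^i$ are independent. Their common law $p$ is symmetric, has variance $\varsigma\in(0,1]$, and has atoms of mass $p_0>0$ at $\pm1$. Call a \emph{rule} a family of Borel functions $a^i=a^i((\xi^j)_{j\in\cN_i})$ with values in $[-1,1]$. Every rule is realized by an admissible control. Conversely, $Y^j$ can be generated from $\xi^j$ and an independent uniform variable, so every admissible control is a mixture of rules. Hence $V(\cG)$ is the infimum of $J_N$ over rules.

\medskip\noindent{\bf Example 1. Tracking the mean: proof of Theorem \ref{sharp}(a).}
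Sufficiency is contained in Theorem \ref{main}. For necessity, take
\[
h=K(a^i-\bar\xi)^2,\qquad K>0.
\]
With $M$ optimal in (\ref{Dlambda}), the rule $a^i=\chi((M\xi)_i)$ has $J_N\le K\lambda^2$. Theorem \ref{main}, applied to sparse expanders, therefore shows that $\Vc=0$.

Suppose that $V(\cG_N)\to0$ for every $K$. For large $N$ there is a rule with $J_N\le1$. Each $\xi\in\{-1,1\}^N$ has probability $p_0^N$, so for all such $\xi$,
\begin{equation}\label{boolean}
\frac1N\sum_i(a^i(\xi)-\bar\xi)^2\le\delta:=\frac{1+\theta^{-1}\log(1/p_0)}K .
\end{equation}
We turn these nonlinear estimators into linear ones. For $w\in\R^N$ and $r>0$, set
\[
\hat w^i:=\frac12\int_{-r}^ra^i\big((\mathrm{sgn}(w_j-s))_j\big)\,ds ,
\]
with $\mathrm{sgn}\,0=1$. This depends only on $(w_j)_{j\in\cN_i}$. Since $\frac12\int_{-r}^r\mathrm{sgn}(w_j-s)\,ds$ is the truncation of $w_j$ to $[-r,r]$, it differs from $w_j$ by at most $w_j^2/r$. With $\bar w$ the average of the $w_j$, Jensen's inequality and (\ref{boolean}) give
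\[
\frac1N\sum_i(\hat w^i-\bar w)^2\le2r^2\delta+\frac{2\Vert w\Vert_2^4}{N^2r^2}.
\]
Let $w$ be centered Gaussian, with covariance $\Sigma$ of trace $N$. Then $E\Vert w\Vert_2^4\le3N^2$. For $r^2=\delta^{-1/2}$, the expectation of the right-hand side is at most $8\sqrt\delta$. The best estimator of $\bar w$ from $(w_j)_{j\in\cN_i}$ is linear. So for every such $\Sigma$ there is a matrix $M$, supported on the network, with
\[
\frac1N\,\mathrm{tr}\big((M-\Pi)\Sigma(M-\Pi)^*\big)\le8\sqrt\delta .
\]
The left-hand side is convex in $M$ and linear in $\Sigma$, which ranges over a compact convex set. Its maximum over $\Sigma$ is $\Vert M-\Pi\Vert^2$. The minimax theorem gives $\lambda(\cG_N)^2\le8\sqrt\delta$. As $K$ is arbitrary, $\lambda(\cG_N)\to0$. \qed

\medskip\noindent{\bf Example 2. Agreeing on the sign of the mean: proof of Theorem \ref{sharp}(b).}
Take
\[
h=F:=(1-\bar a^2)+(|\bar\xi|-\bar a\bar\xi).
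\]
Both terms are nonnegative. The first penalizes disagreement, and the second a wrong decision. On the complete network, the rule $a^i=\mathrm{sgn}\,\bar\xi$ gives $F=0$.

Suppose that $\sum_i|\cN_i|\le(1-2\delta)N^2$. Let $\Lambda$ be the set of sensors read by at most $(1-\delta)N$ agents. Since $(1-\delta)^2>1-2\delta$, we have $|\Lambda|\ge\delta N$. Put $s:=\min(1,\theta)\varsigma\delta/4$. We show that every rule has $J_N\ge s\varsigma\delta/4-o(1)$. We may assume that $J_N\le\delta/2$.

For $j\in\Lambda$, draw two signals, with laws $(1+s\xi)p(d\xi)$ and $(1-s\xi)p(d\xi)$. For $j\notin\Lambda$, draw one signal with law $p$. All draws are independent. For $0\le k\le|\Lambda|$, let the configuration $\xi^{(k)}$ use the first draw for the first $k$ members of $\Lambda$, and the second draw for the other members. Its law $Q_k$ has density at most $e^{sN}$ and entropy at most $s^2N$ relative to $p^{\otimes N}$. By Markov's inequality and (\ref{gibbs}),
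\[
Q_k(F\ge\delta)\le e^{sN}e^{\theta N(J_N-\delta)}\le e^{-\theta\delta N/4},\qquad E_{Q_k}F\le J_N+s^2/\theta .
\]
So, with probability tending to one, $F<\delta$ and hence $|\bar a|>1-\delta$ at every $\xi^{(k)}$. From $\xi^{(k)}$ to $\xi^{(k+1)}$ only one sensor of $\Lambda$ changes, so $\bar a$ moves by at most $2(1-\delta)$. The sign of $\bar a$ is thus the same along the whole path.

At the two ends of the path, $\bar\xi$ equals $\mp s\varsigma|\Lambda|/N$ up to an error that vanishes in probability. At one end the decision is therefore wrong, and there $F\ge|\bar\xi|\ge s\varsigma\delta-o(1)$. Taking expectations,
\[
s\varsigma\delta-o(1)\le E_{Q_0}F+E_{Q_{|\Lambda|}}F\le2J_N+\frac{2s^2}\theta\le2J_N+\frac{s\varsigma\delta}2 .
\]
This proves the bound with $c_0=\varsigma^2/16$. Applying it to sparse expanders, Theorem \ref{main} gives $\Vc>0=\Va$. \qed

\medskip In Example 2, if the mean field is computed under the physical measure as in \cite{dt}, the constant control $u\equiv1$ makes the cost vanish without any observation. When the same cost is exponentiated collectively, it can be approached only by networks whose edge density tends to one, however small $\theta>0$ is.

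\end{document}
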